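\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Q}{\bar Q}
\newcommand{\G}{\bar G}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Vor}{V_{\mathrm{or}}}
\newcommand{\Vnp}{V_{\mathrm{np}}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}

\begin{document}

\title{How accurately must instrumental basis functions be screened?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outcome highly adaptive lasso removes from the propensity score those indicator basis functions that do not enter the outcome regression. A natural benchmark is an oracle that knows the knots of the remaining basis functions. Knots range over a continuum, so a screen can only locate them to some resolution $\delta_n$. We study the local minimax variance for a treatment-specific mean given such a screen, assuming a binary outcome, strong positivity, and a covariate density bounded above and below on $[0,1]^p$. For $p=1$, every $\delta_n\to0$ gives the oracle variance. For $p\ge2$, the oracle variance is obtained at every distribution if and only if $\delta_n=O(1/n)$. Otherwise the loss can exceed any given factor. When the knots fill a hyperplane that cuts off the upper corner of the cube, we find the exact bound away from the critical resolutions $n^{-1/2},n^{-1/4},\dots,n^{-1/(2p-2)}$, and show that it can jump at each. For $p=2$ and knot sets with finitely many components, every $\delta_n\to0$ suffices exactly when the points with an oblique tangent have length zero. When they have positive length, we also prove a loss at fixed distributions for every estimator. The exact bounds are attained by a balancing estimator that is given the screen.
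\end{abstract}

\section{Introduction}

Estimates of treatment effects from observational data must be adjusted for confounding, and adjustment costs variance. The cost is wasted on instruments, which predict the treatment and not the outcome. The outcome-adaptive lasso of Shortreed and Ertefaie (2017) therefore uses a fitted outcome regression to decide which variables enter the propensity score.

Ju, Benkeser and van der Laan (2020) carried this idea to the highly adaptive lasso (HAL), which writes a regression as a mixture of indicators $\ind(w\ge u)$ indexed by knots $u$. They call an indicator an \emph{instrumental basis function} if the outcome regression does not need it. Their outcome highly adaptive lasso (OHAL) is designed to remove these functions from the propensity score. Under conditions on the nuisance estimators, the resulting estimator is asymptotically Normal and may be super-efficient.

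Later work has widened the sufficient conditions for such gains. Benkeser, Cai and van der Laan (2020) adjust for the fitted outcome regression alone. Van der Laan et al.\ (2023) give a general theory in which a learned model behaves like an oracle model when a product of approximation errors is negligible. Waagepetersen et al.\ (2026) bound the error caused by a learned representation, and show that it vanishes under sure screening of variables. The familiar negative result is that selection which removes small nonzero coefficients has poor worst-case risk (Leeb and P\"otscher, 2008).

Screening basis functions raises a different problem. A finite set of variables can be selected exactly, but a set of knots can only be located approximately. Suppose that a screen never discards a needed knot, and that it discards every knot farther than $\delta_n$ from a needed one. How small must $\delta_n$ be for this screen to be as good as the oracle? We know of no earlier necessary condition.

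In this work we answer the question in the model of Section 2.1. With one covariate, $\delta_n\to0$ is enough. With two or more, a guarantee for all regressions requires $\delta_n=O(1/n)$, the order of the spacings between observed covariate values, and this rate is also sufficient (Theorem 2). For a hinge regression in $p$ covariates the efficiency bound has $p$ regimes (Theorem 3). In the plane we characterize the knot sets with finitely many components for which resolution is irrelevant (Theorem 4). The planar obstruction also persists in pointwise asymptotics (Theorem 5). In a two-parameter example it removes almost all of the gain promised by the OHAL influence function.

Section 2 gives background, including a connection with the Brownian sheet. Section 3 defines the efficiency bound of a screen, describes an estimator, and states the results. Section 4 works out the example, and Section 5 discusses limitations. Proofs are in the appendix.

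\section{Background}

\subsection{The treatment-specific mean and the highly adaptive lasso}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with $W\in[0,1]^p$ and with $A$ and $Y$ binary. Write $\Q_0(w)=\E(Y\mid A=1,W=w)$, $\G_0(w)=\pr(A=1\mid W=w)$ and $\sigma_0^2=\Q_0(1-\Q_0)$. As in Ju et al.\ (2020), the target is $\psi_0=\Psi(P_0)=\E\Q_0(W)$. Under the usual causal assumptions, this is the mean outcome under treatment.

Let $\phi_u(w)=\ind(w\ge u)$, with the inequality taken coordinatewise. For a finite signed measure $\mu$ put $\Q_\mu=\int\phi_u\,d\mu(u)$. We discard mass on the upper faces of the cube, since the corresponding $\phi_u$ vanish almost everywhere. The total variation $\|\mu\|$ is then the variation norm that HAL constrains. Knots on the lower faces give the intercept and the lower-order interactions.

Throughout, the model $\mathcal M$ consists of the distributions for which
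\begin{itemize}
\item $W$ has a density $q_0$ bounded away from zero and infinity;
\item $\G_0$ is bounded away from zero;
\item $\Q_0=\Q_{\mu_0}$ for some $\mu_0$, and $\Q_0$ is bounded away from zero and one.
\end{itemize}
No smoothness of $q_0$ or $\G_0$ is assumed.

\subsection{Instrumental basis functions and the oracle variance}

The \emph{active set} $S$ of $P_0$ is the closed support of $\mu_0$ in $[0,1]^p$, together with the origin. The instrumental basis functions are the $\phi_u$ with $u\notin S$. Let $H(S)$ be the closed span of $\{\phi_u:u\in S\}$ in $L^2=L^2([0,1]^p)$. Orthogonal complements will always refer to Lebesgue measure.

The information in a perturbation $g$ of $\Q_0$ is $\|g\|_0^2=\E(\G_0g^2/\sigma_0^2)$. For a closed subspace $L\subset L^2$ containing the constants, let $r_L$ be the $\|\cdot\|_0$-projection of $\sigma_0^2/\G_0$ on $L$. Define
\begin{equation}\label{V}
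V(L)=\var\Q_0(W)+\|r_L\|_0^2=\var\Q_0(W)+\sup_{0\ne g\in L}\frac{\{\E g(W)\}^2}{\|g\|_0^2}.
\end{equation}
This is the variance of the influence function $Ar_L(Y-\Q_0)/\sigma_0^2+\Q_0-\psi_0$. The nonparametric efficiency bound is $\Vnp=V(L^2)$. The \emph{oracle variance} is $\Vor=V\{H(S)\}$. Theorem 1, with $S_n=S$, shows that $\Vor$ is the efficiency bound when $S$ is known.

For $f\in L^2$ we always write
\[
F(u)=\int f(w)\phi_u(w)\,dw .
\]
Thus $\int f\Q_\nu=\int F\,d\nu$, and $f\perp H(S)$ if and only if $F$ vanishes on $S$.

\subsection{Sharp and germ spaces}

Let $S^\delta$ be the set of points of the cube within sup-norm distance $\delta$ of $S$, and put
\[
H^+(S)=\bigcap_{\delta>0}H(S^\delta).
\]
Integrating $\phi_u$ against white noise gives a Brownian sheet, and $H(S)$ and $H^+(S)$ generate its \emph{sharp} and \emph{germ} fields on $S$. These fields can differ. Dalang and Russo (1988) characterized equality for separation lines, and Dalang and Walsh (1988) studied graphs of continuous functions. Pitt and Robeva (2003) treat the question as one of spectral synthesis. The description of germ fields by normal derivatives goes back to McKean (1963), for L\'evy's Brownian motion.

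Our planar argument borrows the notion of a shadow from Dalang and Walsh (1992). Our tangent condition is a form of their Maltese cross condition for the sharp Markov property. The statistical problem adds a quantitative question, namely how much variation norm it takes to approximate an element of $H^+(S)$ with knots in $S^\delta$.

\section{Methodology}

\subsection{The efficiency bound of a screen}

Fix $P_0\in\mathcal M$ with active set $S$, and fix constants $M>\|\mu_0\|$ and $0<\epsilon_0\le\inf\sigma_0^2$. A \emph{screen} is a sequence of closed sets $S_n\supset S$ supplied to the analyst. A sequence $P^{(n)}\in\mathcal M$ is \emph{compatible} with the screen if
\begin{itemize}
\item its covariate densities, propensity scores and outcome regressions converge uniformly to those of $P_0$;
\item for all large $n$, its active set lies in $S_n$ and its variation norm is at most $M$.
\end{itemize}
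The \emph{efficiency bound of the screen} is
\begin{equation}\label{risk}
\inf_{(\psi_n)}\ \sup_{(P^{(n)})}\ \sup_{K<\infty}\ \limsup_{n\to\infty}\ \E_{P^{(n)}}\min\bigl[n\{\psi_n-\Psi(P^{(n)})\}^2,K\bigr],
\end{equation}
where $(\psi_n)$ ranges over all estimators and $(P^{(n)})$ over compatible sequences. For positive $\delta_n\to0$, we write $R(\delta)$ for the bound of the screen $S_n=S^{\delta_n}$.

The screen is correct under every sequence in \eqref{risk}. Any gap between $R(\delta)$ and $\Vor$ is therefore due to limited resolution alone.

\subsection{Proposed estimator}

The estimator is a version of the augmented minimax linear estimator of Hirshberg and Wager (2021), restricted to the screen. Set aside $m=\lceil n^{1/2}\rceil$ observations, and let $\Pn$ denote the average over the others.
\begin{enumerate}
\item[(i)] On the treated observations that were set aside, compute the least squares fit $\Q_n$ over all $\Q_\mu$ with $\mu$ supported in $S_n$ and $\|\mu\|\le M$. Put $\sigma_n^2=\max\{\Q_n(1-\Q_n),\epsilon_0\}$.
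\item[(ii)] Let $\rho_n=1/\log n$. Let $\mathcal B_n$ consist of the $\Q_\nu$ with $\nu$ supported in $S_n$, $\|\nu\|\le1$ and $\Pn\Q_\nu^2\le\rho_n^2$. Choose weights $\hat h$, one per observation, to minimize
\[
J_n(h)=nI_n(h)^2+\Pn A\sigma_n^2h^2,\qquad I_n(h)=\sup_{g\in\mathcal B_n}|\Pn(Ah-1)g| .
\]
\item[(iii)] Put $\psi_n^*=\Pn\{\Q_n+A\hat h(Y-\Q_n)\}$ and $\tau_n^2=\Pn(\Q_n-\Pn\Q_n)^2+\Pn A\sigma_n^2\hat h^2$.
\end{enumerate}
The basis functions take finitely many patterns on a sample, so both optimizations are finite convex programs.

\subsection{Statistical inference}

Let $L\subset L^2$ be a closed subspace containing the constants. Consider two conditions.
\begin{enumerate}
\item[(C1)] For each $g$ in a set with dense span in $L$, there are measures $\nu_n$ on $S_n$ with $\Q_{\nu_n}\to g$ in $L^2$ and $\|\nu_n\|=o(n^{1/2})$.
\item[(C2)] For each $f$ in a set with dense span in $L^\perp$, $\sup_{S_n}|F|=o(n^{-1/2})$.
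\end{enumerate}

\begin{theorem}
If \textup{(C1)} holds along a subsequence, the efficiency bound of the screen is at least $V(L)$. If \textup{(C1)} and \textup{(C2)} hold, it equals $V(L)$. In that case, under every compatible sequence, $n^{1/2}\{\psi_n^*-\Psi(P^{(n)})\}$ converges weakly to $N\{0,V(L)\}$ and $\tau_n^2\to V(L)$ in probability.
\end{theorem}

Wald intervals based on $\tau_n$ are then valid along all compatible sequences. The proof of Theorem 1 uses standard tools. The main work is to identify $L$.

\subsection{The resolution needed to match the oracle}

\begin{theorem}
Let $\delta_n\to0$.
\begin{enumerate}
\item[(i)] If $p=1$, or if $\delta_n=O(1/n)$, then $R(\delta)=\Vor$ at every $P_0\in\mathcal M$.
\item[(ii)] If $p\ge2$ and $\limsup n\delta_n=\infty$, then for every $C$ there is a $P_0\in\mathcal M$ with $R(\delta)\ge C\,\Vor$. Here $W$ is uniform, $\G_0$ takes two values, and the active set consists of the origin and one convergent sequence with its limit.
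\end{enumerate}
\end{theorem}

Next consider a hinge. Let $p\ge2$ and $\ell(w)=a^\top w-b$, with all $a_j>0$. Assume that $\ell(1,\dots,1)>0$ and that $\ell<0$ on the lower faces of the cube. The set
\begin{equation}\label{hinge}
S=\{0\}\cup\{u\in[0,1]^p:\ell(u)=0\}
\end{equation}
is the active set of, for example, $\Q_0=1/2+c\,\ell_+^{p-1}$ with small $c\ne0$. Write $\partial=\partial_1\cdots\partial_p$ for the mixed derivative in the sense of distributions. For $0\le k\le p-1$ define
\[
H_k=\bigl\{g\in L^2:\ g\text{ is constant on }\{\ell<0\},\ \ \ell^{k+1}\partial g=0\text{ in }(0,1)^p\bigr\}.
\]
The space $H_k$ contains the rougher hinge $\ell_+^{p-1-k}$, where $\ell_+^0$ means $\ind(\ell>0)$.

\begin{theorem}
Let $P_0\in\mathcal M$ have active set \eqref{hinge}. Then
\[
H(S)=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_{p-1}=H^+(S).
\]
Let $\delta_n\to0$ and $n^{1/2}\delta_n^k\to\infty$ for some $0\le k\le p-1$. If $k<p-1$, assume also that $n^{1/2}\delta_n^{k+1}\to0$. Then
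\[
R(\delta)=V(H_k).
\]
For uniform $W$ and any such $\Q_0$, there is a propensity score with $V(H_0)<\dots<V(H_{p-1})$. For each $k\ge1$ there is also one with $V(H_{k-1})<V(H_k)=\Vnp$.
\end{theorem}

The entire benefit of screening can thus disappear at any one of the resolutions $n^{-1/(2k)}$, $1\le k\le p-1$. The reason is that a $k$th difference of hinges across a slab of width $\delta_n$ imitates $\ell_+^{p-1-k}$ with variation norm of order $\delta_n^{-k}$. A local perturbation multiplies this norm by $n^{-1/2}$.

In the plane the obstruction has a geometric description. Call a non-isolated point $u$ of $S$ in $(0,1)^2$ \emph{oblique} if the slope $(v_2-u_2)/(v_1-u_1)$ has a finite nonzero limit as $v\to u$ in $S$. Length means one-dimensional Hausdorff measure.

\begin{theorem}
Let $p=2$, and let the active set $S$ of $P_0\in\mathcal M$ have finitely many connected components.
\begin{enumerate}
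\item[(i)] If $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$, then $R(\delta)=V\{H^+(S)\}$.
\item[(ii)] If the oblique points have length zero, then $H^+(S)=H(S)$, and $R(\delta)=\Vor$ for every $\delta_n\to0$.
\item[(iii)] Otherwise $H^+(S)\ne H(S)$, and $V\{H^+(S)\}>\Vor$ for uniform $W$ and some propensity score.
\end{enumerate}
\end{theorem}

Resolution is therefore irrelevant for finite unions of points, axis-parallel segments and solid discs. It matters for a slanted segment or a circular arc. The countable set in Theorem 2(ii) shows that the assumption on components cannot be dropped from Theorem 4(ii).

\subsection{Inference at a fixed distribution}

Super-efficiency is usually assessed at a fixed distribution. Passing to that criterion does not remove the loss caused by oblique points. No screen appears in the next statement.

\begin{theorem}
Let $p=2$, and let $S$ be any active set whose oblique points have positive length. There are a propensity score $\G$ with values in $[1/4,3/4]$ and constants $\eta,K>0$ with the following property. For every estimator sequence $\psi_n$ there is a $P\in\mathcal M$ such that
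\[
\limsup_{n\to\infty}\E_P\min\bigl[n\{\psi_n-\Psi(P)\}^2,K\bigr]\ge\Vor(P)+\eta .
\]
Under $P$, the covariates are uniform, the propensity score is $\G$, and the active set is the image of $S$ under an increasing $C^1$ diffeomorphism of the first coordinate.
\end{theorem}

The estimator may use $S$, $\G$ and the law of $W$. Only the coefficients and the scale of one covariate are withheld from it.

\section{Numerical illustration}

Let $W$ be uniform on the square, and let the outcome be limited by the scarcer of two inputs:
\[
\Q_\theta(w)=\min(\theta_1+cw_1,\ \theta_2+cw_2),\qquad
\G_0(w)=\begin{cases}\epsilon,&w_1<w_2,\\1-\epsilon,&w_1\ge w_2.\end{cases}
\]
If $t=(\theta_2-\theta_1)/c\in(0,1)$, then $\Q_\theta=\theta_1+c\int_0^1\phi_{(s,(s-t)_+)}\,ds$. The active basis functions are the indicators of the upper level sets of $\Q_\theta$, so $H(S)$ consists of the functions of $\Q_\theta$.

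The population propensity fit on these basis functions is $\G^*=\pr\{A=1\mid\Q_\theta(W)\}$, and $r_{H(S)}=\sigma_0^2/\G^*$. The reduced-dimension correction of Ju et al.\ (2020) is zero, because $\E(A-\G^*\mid\Q_\theta)=0$. In this example $\Vor$ is therefore exactly the variance $\tau_0^2$ in their Theorem 1.

\begin{proposition}
Let $0<\epsilon<1/2$, $\eta>0$ and $v_\epsilon=1/\{8\epsilon(1-\epsilon)\}$. There are $c>0$ and a nonempty open set $\Theta\subset\mathbb R^2$ on which $\Vor\le1/2+\eta$ and $\Vnp\le v_\epsilon+\eta$, and for which the following holds. If $n^{1/2}\{\psi_n-\Psi(P_\theta)\}$ converges weakly to $N\{0,v(\theta)\}$ for every $\theta\in\Theta$, then $v(\theta)\ge v_\epsilon-\eta$ for almost every $\theta\in\Theta$.
\end{proposition}

Table 1 shows the size of the gap. The theorem of Ju et al.\ is conditional, so the proposition does not contradict it. It shows that, for small $\eta$, no estimator satisfies the conclusion of that theorem throughout this family.

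\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\epsilon$&0.25&0.10&0.05&0.01\\
\midrule
Variance of the OHAL influence function&0.50&0.50&0.50&0.50\\
Lower bound, equal in the limit to $\Vnp$&0.67&1.39&2.63&12.63\\
Largest coverage of a nominal 95\% interval&0.91&0.76&0.61&0.30\\
\bottomrule
\end{tabular}
\caption{Limits as $\eta\to0$ in Proposition 1, computed from the formulas. The last row is for a Wald interval that uses the variance in the first row and is centered at an estimator as in the proposition, at almost every $\theta$.}
\end{table}

\section{Discussion}

With two or more covariates, consistent screening of basis functions does not imply oracle efficiency. Differences of basis functions with nearby knots can carry information of first order, and an estimator has to balance them. In Section 4 the missing direction is the indicator of which input is scarcer.

Our upper bounds assume that a screen is supplied. They measure what it is worth, and do not show how to learn one or how the cross-validated OHAL fit behaves. Theorem 3 covers flat hinges away from the critical resolutions. We have not treated curved hypersurfaces for $p\ge3$, or the case where $n^{1/2}\delta_n^k$ has a finite positive limit. We also do not know whether $\delta_n=o(n^{-1/2})$ gives the oracle variance for every planar set with finitely many components.

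\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahlfors, L. V. (1979). \emph{Complex Analysis}, 3rd ed. McGraw-Hill.

Benkeser, D., Cai, W. and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. \emph{Statist. Sci.} 35, 484--495.

Dalang, R. C. and Russo, F. (1988). A prediction problem for the Brownian sheet. \emph{J. Multivariate Anal.} 26, 16--47.

Dalang, R. C. and Walsh, J. B. (1988). Almost-equivalence of the germ-field Markov property and the sharp Markov property of the Brownian sheet. Technical Report 185, Department of Statistics, University of California, Berkeley.

Dalang, R. C. and Walsh, J. B. (1992). The sharp Markov property of the Brownian sheet and related processes. \emph{Acta Math.} 168, 153--218.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

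H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

Ju, C., Benkeser, D. and van der Laan, M. J. (2020). Robust inference on the average treatment effect using the outcome highly adaptive lasso. \emph{Biometrics} 76, 109--118. arXiv:1806.06784.

Larson, D. R. and Wogen, W. R. (1990). Reflexivity properties of $T\oplus0$. \emph{J. Funct. Anal.} 92, 448--467.

Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.

McKean, H. P. (1963). Brownian motion with a several-dimensional time. \emph{Theory Probab. Appl.} 8, 335--354.

Pitt, L. D. and Robeva, R. S. (2003). On the sharp Markov property for Gaussian random fields and spectral synthesis in spaces of Bessel potentials. \emph{Ann. Probab.} 31, 1338--1376.

Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. \emph{Ann. Statist.} 24, 2297--2318.

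Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. \emph{Biometrics} 73, 1111--1122.

Simons, G. (1977). An unexpected expectation. \emph{Ann. Probab.} 5, 157--158.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, revised 2026.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Waagepetersen, A., Risom, A., Hansen, N. R. and Lundborg, A. R. (2026). Outcome-adapted automatic debiased machine learning. arXiv:2607.03351.
\par}

\section*{Appendix}

We write $[u]$ for the unit point mass at $u$, and $Z$ for a standard Normal variable. We use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each real $t$, the sample log likelihood ratio of $P_{n,t}$ to $P_{n,0}$ is $tZ_n-t^2I/2+\op(1)$, where $Z_n$ converges weakly to $N(0,I)$ under $P_{n,0}$ and $I>0$. Suppose also that $n^{1/2}\{\Psi(P_{n,t})-\Psi(P_{n,0})\}\to td$. Then, for every estimator sequence,
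\begin{equation}\label{lam}
\sup_{T\text{ finite}}\liminf_n\max_{t\in T}\E_{P_{n,t}}\min\bigl[n\{\psi_n-\Psi(P_{n,t})\}^2,K\bigr]\ge\E\min(d^2Z^2/I,K).
\end{equation}

Condition (C1) always holds for $L=H(S)$. Condition (C2) holds for $L=H^+(S)$ and $S_n=S^{\delta_n}$ whenever $\delta_n\to0$, because $\bigcup_\delta H(S^\delta)^\perp$ is dense in $H^+(S)^\perp$. If $W$ is uniform and $f\perp L$, then $\E g=\int(1+f)g$ for $g\in L$. The Cauchy--Schwarz inequality in \eqref{V} then gives
\begin{equation}\label{dual}
V(L)\le\var\Q_0(W)+\int\sigma_0^2(1+f)^2/\G_0 .
\end{equation}

\begin{lemma}
Let $W$ be uniform and fix $\Q_0$. For closed subspaces $L_0\subsetneq\dots\subsetneq L_k$ containing the constants, some propensity score gives $V(L_0)<\dots<V(L_k)$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the Lebesgue projection on $L_j$. The functions $b$ for which $\|\Pi_jb\|_2$ strictly increases in $j$ form a nonempty open set, so one of them is bounded. Take $\G_0=\sigma_0^2(1+tb)$ for small $t>0$. Substituting $g=1+e$ gives
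\[
\|r_{L_j}\|_0^2=\sup_{g\in L_j}\int\{2g-(1+tb)g^2\}=1-t\int b+t^2\|\Pi_jb\|_2^2+O(t^3).\qedhere
\]
\end{proof}

\subsection*{A.1\quad Proof of Theorem 1}

The properties in (C1) and (C2) are preserved by linear combinations, so they hold on dense subspaces.

\emph{Lower bound.} Take $g\neq 0$ and $g_n=\Q_{\nu_n}$ as in (C1). Let $P_{n,t}$ have regression $\Q_0+tn^{-1/2}g_n$ and covariate density $q_0\{1+tn^{-1/2}(\Q_0-\psi_0)\}$, with the rest of $P_0$ unchanged. Off the subsequence, use $P_0$. Since $\|g_n\|_\infty\le\|\nu_n\|=o(n^{1/2})$, the sequence $P_{n,t_n}$ is compatible whenever $t_n$ is bounded. The likelihood ratio of one observation is
\[
\{1+tn^{-1/2}(\Q_0-\psi_0)\}\{1+tn^{-1/2}Ag_n(Y-\Q_0)/\sigma_0^2\}.
\]
A Taylor expansion and Lindeberg's theorem give the hypothesis of \eqref{lam} along the subsequence, with $I=\var\Q_0+\|g\|_0^2$ and $d=\var\Q_0+\E g$. Hence \eqref{risk} is at least $d^2/I$. Let $g\to r_L$ and use $\E r_L=\|r_L\|_0^2$.

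\emph{The initial fit.} From now on, work under a compatible sequence, with components $q$, $\G$, $\Q$ that depend on $n$. The class $\{\phi_u\}$ is VC and closed under products. Therefore empirical and population means of $\Q_\nu^2$, or of $A\Q_\nu^2$, differ by $\Op(N^{-1/2})$ uniformly over $\|\nu\|\le2M$ in a sample of size $N$. On the initial sample, the least squares inequality gives
\[
\mathbb P_mA(\Q_n-\Q)^2\le4M\sup_u|\mathbb P_mA(Y-\Q)\phi_u|=\Op(m^{-1/2}).
\]
By positivity, $\|\Q_n-\Q\|_2^2=\Op(n^{-1/4})$. Thus $\Q_n-\Q\in2M\mathcal B_n$ with probability tending to one, and $\sigma_n^2\to\sigma_0^2$ in $L^2$ in probability.

\emph{The weights.} Put $v=\|r_L\|_0^2$, $h_*=r_L/\sigma_0^2$ and $f_*=q_0(\G_0h_*-1)\in L^\perp$. For $f$ as in (C2), let $h_n=(1+f/q)/\G$. The population mean of $(Ah_n-1)\Q_\nu$ is $\int F\,d\nu$, which is $o(n^{-1/2})$ uniformly over $\mathcal B_n$.

To control the centered process, note that with probability tending to one $\mathcal B_n$ lies in the nonrandom class of $\Q_\nu$ with $\|\nu\|\le1$ and $\int q\Q_\nu^2\le2\rho_n^2$. This class lies in the closed symmetric convex hull of a VC class, so it has a finite uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.6.9). After multiplication by $Ah_n-1$ it has the fixed square-integrable envelope $C(1+|f|)$. Truncating this envelope shows that its empirical $L^2$ radius tends to zero in probability. The entropy maximal inequality (their Theorem 2.14.1) then makes the centered process uniformly $\op(n^{-1/2})$. Thus $I_n(h_n)=\op(n^{-1/2})$. Since $J_n(\hat h)\le J_n(h_n)$, letting $f\to f_*$ gives
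\begin{equation}\label{J}
J_n(\hat h)\le v+\op(1).
\end{equation}

For $g$ and $g_n$ as in (C1), $g_n\in t_n\mathcal B_n$ with $t_n=\max\{\|\nu_n\|,(\Pn g_n^2)^{1/2}/\rho_n\}=\op(n^{1/2})$. By \eqref{J}, $\Pn A\hat hg_n=\E_{P_0}g+\op(1)$ and $\Pn A\hat h^2=\Op(1)$. Letting $g\to r_L$ and using Cauchy--Schwarz gives $\Pn A\sigma_n^2\hat hh_*=v+\op(1)$. Also $\Pn A\sigma_n^2h_*^2=v+\op(1)$. Consequently
\[
nI_n(\hat h)^2+\Pn A\sigma_n^2(\hat h-h_*)^2=J_n(\hat h)-v+\op(1),
\]
and by \eqref{J} both terms on the left tend to zero in probability.

\emph{Conclusion.} We have
\[
\psi_n^*-\Psi(P^{(n)})=\Pn\{\Q-\Psi(P^{(n)})\}+\Pn A\hat h(Y-\Q)+\Pn(1-A\hat h)(\Q_n-\Q).
\]
With probability tending to one, the last term is bounded by $2MI_n(\hat h)=\op(n^{-1/2})$. The weights do not use the outcomes in the main sample. A conditional variance calculation therefore allows $\hat h$ to be replaced by $h_*$ in the middle term, with error $\op(n^{-1/2})$. Lindeberg's theorem gives the Normal limit, and the convergences above give $\tau_n^2\to V(L)$. \qed

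\subsection*{A.2\quad Proof of Theorem 2}

\emph{Part (i).} It suffices to check (C2) for $H(S)$. Let $F$ vanish on $S$. If $p=1$, then $f=0$ almost everywhere on $S$, and $f$ has integral zero on each component of $[0,1]\setminus S$. So $f$ lies in the closed span of mean-zero functions with compact support inside one component. For each of these, $F$ vanishes near $S$.

For general $p$, if $|u-v|_\infty\le\delta$, then $\phi_u$ and $\phi_v$ differ on a set $E$ of measure at most $p\delta$. Hence $|F(u)-F(v)|\le(p\delta\int_Ef^2)^{1/2}=o(\delta^{1/2})$, uniformly in $u$ and $v$. This gives (C2) when $\delta_n=O(1/n)$.

\emph{Part (ii).} We take $p=2$. For larger $p$, set the other coordinates of each knot to zero and let all functions depend on the first two covariates. We use coordinates $(x,y)$ centered at the middle of the square. The construction is a telescoping chain, in the spirit of the Hilbert space examples of Larson and Wogen (1990).

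\emph{Step 1: scales.} Choose $n_1<n_2<\cdots$ so that $n_k\delta_{n_k}\ge56k^4$ and the integers $J_k=\lfloor\log_2(n_k^{1/2}/k)\rfloor$ strictly increase and are at least $10$. For $j\ge10$ put
\[
h_j=2^{-j/2},\qquad c_j=j^{-2}+\sum_{k:J_k\le j}k^{-2}2^{J_k-j},\qquad\omega_j=4^{-j}/c_j .
\]
Then $\sum c_j<\infty$, and
\begin{equation}\label{scales}
\omega_{j+1}\le\omega_j/2,\qquad\omega_j\le j^24^{-j}\le(h_{j+1}-h_{j+2})/15,\qquad14\omega_{J_k}\le\delta_{n_k}.
\end{equation}

\emph{Step 2: knots.} At level $j$, write $h=h_j$ and $h'=h_{j+1}$, and define
\begin{align*}
(x_1,\dots,x_5)&=(h,0,h',0,h')-\omega_j(10,10,11,13,12),\\
(y_1,\dots,y_5)&=(h,h',0,h',0)-\omega_j(13,14,11,10,13),\\
\gamma_j&=\sum_{i=1}^5\bigl\{[(x_i,y_i)]-[(x_{i+1},y_i)]\bigr\},\qquad x_6=x_1 .
\end{align*}
Both marginals of $\gamma_j$ vanish. Moreover
\begin{equation}\label{area}
\int xy\,d\gamma_j=\sum_{i=1}^5y_i(x_i-x_{i+1})=0 .
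\end{equation}
Indeed, the constant term in $\omega_j$ is $h^2-2h'^2=0$. The two linear terms are multiples of $h'-h'=0$ and of $13h-14h'+11h'-10h'+13(h'-h)=0$. The quadratic coefficient is $-14-22+10+26=0$.

Let $S$ consist of the ten atoms of each $\gamma_j$, their limit $(0,0)$, and the lower corner of the square.

\emph{Step 3: a direction that survives the screen.} Let
\[
\kappa_j=[(0,0)]-[(h_j,0)]-[(0,h_j)]+[(h_j,h_j)],
\]
so that $\Q_{\kappa_j}$ is the indicator of $[0,h_j)^2$. Replacing $\omega_j$ by zero turns $\gamma_j$ into $\gamma_j^\circ=\kappa_j-2\kappa_{j+1}$. Therefore
\[
\nu_J:=\sum_{10\le j<J}2^j\gamma_j+2^J\kappa_J=2^{10}\kappa_{10}+\sum_{10\le j<J}2^j(\gamma_j-\gamma_j^\circ).
\]
The functions $\Q_{\gamma_j}$ and $\Q_{\gamma_j^\circ}$ are bounded by $5$ and vanish outside $[-14\omega_j,h_j]^2$. They agree unless a coordinate lies within $14\omega_j$ of $0$, $h_j$ or $h_{j+1}$. Their $L^2$ distance is thus $O\{(h_j\omega_j)^{1/2}\}=O(j2^{-5j/4})$, and $\Q_{\nu_J}$ converges in $L^2$ to some $g$.

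This $g$ vanishes outside $\Gamma=[-1/16,1/16]^2$. By \eqref{area} and the vanishing marginals, $\int\Q_{\gamma_j}=0$. Hence $\int g=\lim2^Jh_J^2=1$.

Every atom of $\kappa_J$ is within $14\omega_J$ of $S$, and $\|\nu_J\|\le14\cdot2^J$. So $\nu_{J_k}$ is supported in $S^{\delta_{n_k}}$ and has norm at most $14n_k^{1/2}/k$. Thus (C1) holds along $(n_k)$ for the span of $1$ and $g$.

\emph{Step 4: the oracle needs no treated observations in $\Gamma$.} We construct $f\perp H(S)$ with $f=-1$ on $\Gamma$. At level $j$, solve
\[
\alpha_1=0,\qquad\alpha_i+\beta_i=x_iy_i,\qquad\alpha_{i+1}+\beta_i=x_{i+1}y_i\qquad(1\le i\le5).
\]
Equation \eqref{area} gives $\alpha_6=\alpha_1$, so the system is consistent. Its solution is $O(2^{-j})$.

Any two of the $x$-coordinates, from levels $j\le j'$, are at least $\omega_j$ apart. To see this, call $0,h,h'$ the base values and use \eqref{scales}.
\begin{itemize}
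\item If the bases agree and $j=j'$, the offsets are distinct integer multiples of $\omega_j$.
\item If the bases agree and $j<j'$, one offset is at least $10\omega_j$ and the other is at most $7\omega_j$.
\item If the bases differ and the level-$j$ base is positive, they differ by at least $15\omega_j$.
\item If the bases differ and the level-$j$ base is zero, one coordinate is at most $-10\omega_j$ and the other is positive.
\end{itemize}
The same holds for the $y$-coordinates.

Let $\alpha$ be the sum, over all levels, of tent functions with center $x_i$, height $\alpha_i$ and half-width $\omega_j/2$. The tents do not overlap, so
\[
\int(\alpha')^2\le C\sum_j4^{-j}/\omega_j=C\sum_jc_j<\infty .
\]
Define $\beta$ in the same way. Then $\alpha(x)+\beta(y)-xy$ vanishes at every atom of every $\gamma_j$, and by continuity at $(0,0)$. Multiply it by a smooth cutoff that equals one on $\Gamma$ and has compact support in the open square, and call the product $F$. Then $F$ vanishes on $S$, and $f=\partial_1\partial_2F$ belongs to $L^2$ and equals $-1$ on $\Gamma$.

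\emph{Step 5: the distribution.} Let $W$ be uniform. Let $\mu_0$ put mass $1/2$ at the lower corner and positive masses, of total $1/4$, at the other points of $S$. Then $3/16\le\sigma_0^2\le1/4$. Let $\G_0=\epsilon$ on $\Gamma$ and $\G_0=1/2$ elsewhere. By \eqref{dual}, $\Vor\le1+\|1+f\|_2^2/2$ for every $\epsilon$. By Theorem 1 and \eqref{V},
\[
R(\delta)\ge\frac1{\|g\|_0^2}\ge\frac3{16\,\epsilon\|g\|_2^2}.
\]
Take $\epsilon$ small. \qed

\subsection*{A.3\quad Proof of Theorem 3}

The spaces $H_k$ are closed and increasing, and $H(S)\subset H_0$. Let $\Delta^{(j)}$ denote the $j$th derivative of the Dirac distribution on the line. Since $\partial\ell_+^{p-1-k}$ is a nonzero multiple of $\Delta^{(k)}(\ell)$, we have $\ell_+^{p-1-k}\in H_k\setminus H_{k-1}$ for $k\ge1$.

\emph{Smoothing along the hyperplane.} Let $g$ belong to $H^+(S)$ or to some $H_k$. In either case, $g$ is constant on $\{\ell<0\}$ and $\partial g$ is supported on $\{\ell=0\}$ in the open cube. For $H^+(S)$ this holds because $\partial\phi_u=[u]$, and because each $\phi_u$ with $u\in S^\delta$ is constant on $\{\ell<-\delta\sum a_j\}\cap[\delta,1]^p$. Subtract the constant and extend $g$ by zero to $\Omega=(-\infty,1)^p$. By the assumptions on $\ell$, the set $\{\ell\ge0\}\cap\overline\Omega$ is a compact simplex that avoids the lower faces.

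Dilate $g$ by a factor slightly larger than one, about a point of $\{\ell=0\}$ in the open cube. Then convolve it with a smooth approximate identity in the directions parallel to the hyperplane. The result $\tilde g$ is defined on a neighborhood of $\overline\Omega$, vanishes on $\{\ell<0\}$, and can be made arbitrarily close to $g$ in $L^2$.

A distribution supported on a hyperplane is locally a finite sum of normal derivatives of distributions on that hyperplane (H\"ormander, 1990, Theorem 2.3.5). In affine coordinates $(s,\ell)$ we therefore have
\[
\partial\tilde g=\sum_{j=0}^dt_j(s)\Delta^{(j)}(\ell),
\]
with smooth $t_j$. Unless $\tilde g=0$, we may assume $t_d\not\equiv0$. If $g\in H_k$, then $\ell^{k+1}\partial\tilde g=0$, so $d\le k$.

In all cases $d\le p-1$. To see this, choose test functions $\chi$ and $\rho$ with $\int t_d\chi\ne0$ and with $\rho(t)=t^d$ near zero. The pairing of $\partial\tilde g$ with $\chi(s)\varepsilon^d\rho(\ell/\varepsilon)$ is a nonzero constant. Integration by parts and $\tilde g\in L^2$ bound it by $O(\varepsilon^{d-p+1/2})$, which rules out $d\ge p$.

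\emph{Condition (C1).} Convolve $\tilde g$ in the variable $\ell$ with a smooth probability density $\rho_\varepsilon=\varepsilon^{-1}\rho_1(\cdot/\varepsilon)$ supported in $[-\varepsilon,\varepsilon]$. The result is smooth and vanishes near the lower faces. It therefore equals $\Q_{\nu_\varepsilon}$, where $\nu_\varepsilon$ has density $\sum_jt_j(s)\rho_\varepsilon^{(j)}(\ell)$ on the cube. We have
\[
\Q_{\nu_\varepsilon}\to\tilde g,\qquad\|\nu_\varepsilon\|=O(\varepsilon^{-d}),\qquad\operatorname{supp}\nu_\varepsilon\subset S^{C\varepsilon}.
\]
The last inclusion follows by moving a point toward the lower or the upper corner of the cube. This proves (C1) for $H_k$ when $n^{1/2}\delta_n^k\to\infty$. It also proves $H_{p-1}\subset H^+(S)$, and $d\le p-1$ gives the reverse inclusion. If $d=0$ and $f\perp H(S)$, then $\int f\tilde g=\lim\int F\,d\nu_\varepsilon=0$ by continuity of $F$. Thus $H_0=H(S)$.

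\emph{Condition (C2).} For $k=p-1$ it holds because $H_{p-1}=H^+(S)$. In general, by the definition of $H_k$, the following functions have dense span in $H_k^\perp$.
\begin{itemize}
\item Mean-zero $f$ with compact support in $\{\ell<0\}\cap(0,1)^p$. For these, $F$ vanishes near $S$.
\item $f=\partial(\ell^{k+1}\chi)$, with $\chi$ a test function on the open cube. For these, $F=\pm\ell^{k+1}\chi$, which is $O(\delta^{k+1})$ on $S^\delta$.
\end{itemize}
So (C2) holds when $n^{1/2}\delta_n^{k+1}\to0$, and Theorem 1 gives $R(\delta)=V(H_k)$.

Lemma 1 gives the first propensity score. For the second, take $\G_0=\sigma_0^2/(1+\ell_+^{p-1-k})$, so that $\sigma_0^2/\G_0\in H_k\setminus H_{k-1}$. \qed

\subsection*{A.4\quad Proof of Theorem 4}

A \emph{vertical shadow} is a function $e(x,y)=\ind_B(x)\ind\{y\ge\gamma(x)\}$, where $B$ and $\gamma$ are Borel and $(x,\gamma(x))\in S$ for $x\in B$. Horizontal shadows are defined symmetrically. Let $L$ be the closed span of $H(S)$ and all shadows. Put
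\[
F_1(x,y)=-\int_y^1f(x,t)\,dt,\qquad F_2(x,y)=-\int_x^1f(s,y)\,ds .
\]
Write $S_x=\{y:(x,y)\in S\}$. For rational $r$, the points $\min\{y\in S_x:y\ge r\}$ are Borel in $x$, and together they are dense in $S_x$. Hence $f$ is orthogonal to all vertical shadows if and only if, for almost every $x$, $F_1(x,\cdot)$ vanishes on $S_x$.

\emph{Step 1: shadows survive the screen.} The measure
\[
\nu=\delta^{-1}\int_B\bigl\{[(s,\gamma(s))]-[(\min(s+\delta,1),\gamma(s))]\bigr\}\,ds
\]
is supported in $S^\delta$ and has norm at most $2/\delta$. Also $\Q_\nu(x,y)=\delta^{-1}\int_{x-\delta}^xe(s,y)\,ds$ almost everywhere, and this converges to $e$ in $L^2$. So $L\subset H^+(S)$, and (C1) holds for $L$ if $n^{1/2}\delta_n\to\infty$.

\emph{Step 2: $H^+(S)\subset L$.} Let $g\in H^+(S)$ and $f\perp L$, and extend both by zero to $\Omega=(-\infty,1)^2$. On $U=\Omega\setminus S$ we have $\partial_1\partial_2g=0$. Thus $g=a(x)+b(y)$ on each open rectangle in $U$, with $a$ unique up to a constant. Continuing $a$ around a closed curve in $U$ changes it by a constant, its period.

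Periods are additive and vanish on cycles that are null-homologous in $U$. These are the cycles with winding number zero about every point outside $U$ (Ahlfors, 1979, Chapter 4). Choose one point $u_i$ in each of the finitely many components of $S$ that do not meet the upper or right edge of the square. It follows that the period is a linear function of the winding numbers about the $u_i$. The period of $\phi_{u_i}$ counts signed crossings of the vertical ray above $u_i$, so it is that winding number up to sign. After subtracting a linear combination of the $\phi_{u_i}\in L$, we may assume that all periods vanish.

Then $g=a+b$ on all of $U$, where locally $a$ depends only on $x$ and $b$ only on $y$. On the connected set $\Omega\setminus[0,1]^2$ we have $g=0$, so we may normalize $a=b=0$ there.

For almost every $x$, the function $a(x,\cdot)$ is constant on each component of $(-\infty,1)\setminus S_x$, and zero on the unbounded one. Since $F_1(x,\cdot)$ vanishes on $S_x\cup\{1\}$, the function $f(x,\cdot)$ has integral zero on each bounded component and vanishes almost everywhere on $S_x$. Let $a_N$ and $b_N$ be the truncations of $a$ and $b$ to $[-N,N]$. Fubini's theorem gives $\int_Ua_Nf=0$, and likewise $\int_Ub_Nf=0$. Since $|a_N+b_N|\le|a+b|$, dominated convergence gives $\int gf=0$. (For this device, compare Simons, 1977.) Thus $L=H^+(S)$, and Theorem 1 proves (i).

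\emph{Step 3: the oblique set.} For $\kappa\in\{1/2,1/3,\dots\}$, let $E_\kappa^\pm$ be the set of $u\in S\cap[\kappa,1-\kappa]^2$ such that
\[
\pm(v_2-u_2)/(v_1-u_1)\in[\kappa,1/\kappa]\qquad\text{for all }v\in S\text{ with }0<|v-u|<\kappa .
\]
These sets are compact and cover the oblique points. Their subsets of diameter less than $\kappa$ are bi-Lipschitz graphs. So the oblique points have length zero if and only if their projection on the first axis is null, and the same holds for the second axis.

\emph{Step 4: proof of (ii).} Let $f\perp H(S)$. By Step 2 and symmetry, it suffices to show that $f$ is orthogonal to each vertical shadow. Call $x\in(0,1)$ \emph{regular} if it is a Lebesgue point of the $L^1$-valued map $x\mapsto f(x,\cdot)$, and define regular $y$ likewise. Almost all points are regular. Let $B'$ be the set of regular $x\in B$ with $F_1(x,\gamma(x))\ne0$. We show that $B'$ is null.

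For regular $x$, we have $F(x+\xi,y)-F(x,y)=\xi F_1(x,y)+o(\xi)$ uniformly in $y$, and $F_1(x,\cdot)$ is continuous. Let $x\in B'$ and $u=(x,y)=(x,\gamma(x))$. As $v=u+(\xi,\zeta)\to u$ in $S$,
\begin{equation}\label{implicit}
0=F(v)-F(u)=\xi\{F_1(u)+o(1)\}+F(x,y+\zeta)-F(x,y).
\end{equation}
If $y$ is regular, it follows that $\xi/\zeta\to-F_2(u)/F_1(u)$. If also $F_2(u)\ne0$, then $u$ is oblique or isolated. Such $x$ form a null set by hypothesis.

Let $\Lambda(y)=\int_0^y\int_0^1|f(s,t)|\,ds\,dt$. By \eqref{implicit}, each $x\in B'$ has an integer $k$ such that $|\xi|\le k|\Lambda(y+\zeta)-\Lambda(y)|$ whenever $v\in S$ and $|v-u|<1/k$. Split $B'$ into countably many sets on which $k$ is constant and the graph of $\gamma$ has diameter less than $1/k$. On each of them, $\gamma$ has an inverse $X$ with
\[
|X(y)-X(y')|\le k|\Lambda(y)-\Lambda(y')| .
\]
Since $\Lambda$ is absolutely continuous, $X$ maps the non-regular $y$ to a null set. At a regular $y$ with $F_2(u)=0$, either $y$ is isolated in the domain of $X$, or $X$ has derivative zero relative to that domain. These points also have a null image. Hence $B'$ is null, and $H^+(S)=H(S)$. Both (C1) and (C2) now hold for every $\delta_n\to0$.

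\emph{Step 5: proof of (iii).} This step does not use the assumption on components. Choose a compact $E\subset E_\kappa^\pm$ of diameter less than $\kappa/2$ whose projection $B$ on the first axis has measure $|B|>0$. It is the graph of a function $\gamma$ on $B$. Let $e$ be its vertical shadow, and define the Lipschitz functions
\[
a(x)=|\{s\in B:s\le x\}|,\qquad b(y)=|\{s\in B:\pm\gamma(s)\le\pm y\}| .
\]
If $v\in S$ is within $\kappa/2$ of $E$, the slope condition shows that, for $s\in B$, $s\le v_1$ if and only if $\pm\gamma(s)\le\pm v_2$. Thus $a(v_1)=b(v_2)$.

Let $\chi$ be a smooth cutoff that equals one near $E$ and is supported within $\kappa/2$ of $E$. Then $F=\chi\cdot\{a(x)-b(y)\}$ vanishes on $S$, and $f=\partial_1\partial_2F$ is bounded. Moreover
\begin{equation}\label{witness}
f\perp H(S),\qquad\int fe=-\int_Ba'(x)\,dx=-|B|\ne0 .
\end{equation}
So $e\in H^+(S)\setminus H(S)$, and Lemma 1 finishes the proof. \qed

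\subsection*{A.5\quad Proof of Theorem 5}

We pass from local bounds to a fixed distribution by Baire's theorem, a device used for example by Putter and van Zwet (1996).

Take $B,\gamma,e,f$ from \eqref{witness}, and rescale $f$ so that $|f|\le1/2$. Note that $\int f=0$. Let $W$ be uniform and $\G=(1+f)/2$. Put $\Phi(g)=(\int g)^2/(4\int\G g^2)$. Then $\Phi(1)=1/2$, and the derivative of $\Phi(1+te)$ at $t=0$ is $-\int fe\ne0$. Fix $t_0$ and $\eta>0$ with $\Phi(1+t_0e)=1/2+4\eta$.

\emph{The family.} Consider pairs $\theta=(h,\mu)$, where $h\in C^1[0,1]$ fixes $0$ and $1$, and $\mu$ is a signed measure on $S\cap[0,1)^2$. They form a complete metric space under the sum of the $C^1$ and total variation distances. Let $\lambda$ be the image of Lebesgue measure on $B$ under $x\mapsto(x,\gamma(x))$. For small $c>0$, let $\Theta$ be the open ball of radius $c^4$ about $(\mathrm{id},[0]/2+c\lambda)$. Let $P_\theta$ have regression $\Q_\mu(h(x),y)$, with $Y=0$ for untreated units. This regression is within $2c$ of $1/2$.

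For a rational open rectangle that meets $S$, the condition that $|\mu|$ charges it is open and dense. So on a dense $G_\delta$ subset of $\Theta$, the active set is $\{(h^{-1}(x),y):(x,y)\in S\}$.

For every $\theta$, the function $f(h(x),y)h'(x)$ is orthogonal to all active basis functions. It tends to $f$ in $L^2$ as $c\to0$, uniformly on $\Theta$. By \eqref{dual}, $\Vor(P_\theta)\le1/2+\eta$ on $\Theta$ once $c$ is small.

\emph{A dense set of hard directions.} Consider the $\theta\in\Theta$ with $\mu=[0]/2+c\lambda+\nu'+\nu''$, where
\begin{itemize}
\item the first marginal of $|\nu'|$ has a bounded density $d$ with $\int d<c^4$;
\item $\nu''$ is carried by $N\times[0,1]$ for a compact null set $N$.
\end{itemize}
These $\theta$ are dense, by the Lebesgue decomposition of the first marginal and inner regularity. By disintegration,
\[
\Q_{c\lambda+\nu'}(x,y)=\int_0^x\{ce(s,y)+k(s,y)\}\,ds,\qquad|k(s,y)|\le d(s).
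\]
The set $\{d>c^2\}$ has measure at most $c^2$. By approximating the indicator of its complement, we obtain a smooth $\beta(x)$, compactly supported in $(0,1)\setminus N$, with $\|\beta(e+k/c)-e\|_2\le3c$.

Now take the path $\theta_t=(h+t(t_0/c)\beta\circ h,\ \mu+t[0])$, which stays in $\Theta$ for small $t$. The contribution of $\nu''$ to the regression does not change for small $t$. The regression therefore has bounded difference quotients that converge almost everywhere to
\[
g(x,y)=\{1+t_0\beta(e+k/c)\}(h(x),y).
\]
So the path is differentiable in quadratic mean. Its information bound is $(\int g)^2/\int(\G g^2/\sigma_\theta^2)$, where $\sigma_\theta^2$ is the outcome variance under treatment. As $c\to0$, this bound tends to $\Phi(1+t_0e)$, uniformly in these $\theta$. Fix $c$ so small that it is at least $1/2+3\eta$.

\emph{Conclusion.} Choose $K$ with $\E\min\{(1/2+3\eta)Z^2,K\}>1/2+2\eta$. Let $r_n(\theta)$ be the truncated risk in the theorem. It is continuous in $\theta$, because the loss is bounded and $P_\theta$ is continuous in total variation. The sets
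\[
\Theta_j=\{\theta\in\Theta:r_n(\theta)\le1/2+2\eta\text{ for all }n\ge j\}
\]
are thus closed in $\Theta$. By \eqref{lam}, applied to the paths above, they have empty interior. Baire's theorem gives a $\theta$ outside every $\Theta_j$ that has the required active set. There, $\limsup r_n(\theta)\ge1/2+2\eta\ge\Vor(P_\theta)+\eta$. \qed

\subsection*{A.6\quad Proof of Proposition 1}

Let $D_1$ and $D_2$ be the regions where the first and second terms attain the minimum in $\Q_\theta$. The model is differentiable in quadratic mean, with regression derivatives $\ind_{D_1}$ and $\ind_{D_2}$. Its information matrix is diagonal, and its information bound for $\Psi$ is
\[
b(\theta)=\sum_{k=1}^2|D_k|^2\Big/\int_{D_k}\G_0/\sigma_\theta^2 .
\]
Let $c\to0$, $\theta_1\to1/2$ and $t=(\theta_2-\theta_1)/c\downarrow0$. Then $\sigma_\theta^2\to1/4$ uniformly, $\var\Q_\theta\to0$, and $D_1$ tends to $\{w_1<w_2\}$. So both $b(\theta)$ and $\Vnp$ tend to $v_\epsilon$.

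Given $\min(W_1,W_2+t)=s\in(t,1)$, the probability that $W_1<W_2$ is $(1-s)/(2-2s+t)$, which tends to $1/2$. Hence $\G^*\to1/2$ in probability. Since $\G^*\ge\epsilon$, we get $\Vor\to1/2$. This gives $c$ and an open set $\Theta$ on which the two upper bounds hold and $b(\theta)\ge v_\epsilon-\eta$.

In a model that is differentiable in quadratic mean with nonsingular information, suppose an estimator of a differentiable parameter has a root-$n$ limit law at every $\theta$. Then for almost every $\theta$, that law is the convolution of $N\{0,b(\theta)\}$ with another distribution (van der Vaart, 1998, Theorem 8.9). Thus $v(\theta)\ge b(\theta)$ almost everywhere. \qed

\end{document}
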